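# Polynomial Hashing for Counter Matrices: Degree One Fails, Degree Two Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counter matrix algorithm of Gu and Zhang estimates the $\ell_2$ difference between the joint distribution of a stream of pairs in $[n]^2$ and the product of its marginals. It hashes rows and columns into $A\times A$ matrices. Its reported savings come from hashing with linear polynomials modulo a prime $p$, where the standard choice is cubic. We determine how far the degree can be lowered.

With degree one and any $p>n$, every estimator needs $\Omega(n/\log^4 n)$ counters, even for a constant-factor approximation. With degree two and any $p>n$, $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ counters give a $1\pm\epsilon$ approximation with probability $1-\delta$, although the hash values are only 3-wise independent. If $p>4A^3n^2$ and $n$ is at least a large constant times $A$, the worst-case relative variance of one degree-two matrix is $\Theta(\log A/A)$. The proof uses the Szemerédi–Trotter theorem. The results have counterparts for second moment estimation.

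## 1 Introduction

We are given a stream of $N$ pairs in $[n]^2$, where $n\ge2$, and want to know how far the two coordinates are from independent. If $T_{x,y}$ counts the occurrences of $(x,y)$, the quantity to estimate is the Frobenius norm of

$$\hat\Delta_{x,y}=\frac{T_{x,y}}{N}-\frac{\sum_{y'}T_{x,y'}\sum_{x'}T_{x',y}}{N^2}.$$

Gu and Zhang [10] choose two hash functions $h,h'$ with $A$ buckets, and increment counter $(h(x),h'(y))$ when $(x,y)$ arrives. They compute the squared $\ell_2$ difference of this small matrix, divide it by $(1-1/A)^2$ to get an estimate $\Upsilon$, and return the median of $B$ independent runs. For fully random hash functions they bound the variance by $\mathcal O(\|\hat\Delta\|^4/A)$.

Their implementation uses the case $k=1$ of the **degree-$k$ hash function**

$$h(x)=(g(x)\bmod p)\bmod A,$$

where $g$ is a uniformly random polynomial of degree at most $k$ over $\mathbb F_p$. This takes four coefficients per matrix, against eight for cubic polynomials. We ask how much of that saving can be kept. Throughout, $A\ge2$, and $p$ is a prime larger than both $n$ and $A$.

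We prove the following.

1. **Degree one fails for every estimator.** Approximating $\|\hat\Delta\|$ within a factor $R$ requires $A^2B=\Omega(n/(R\log^4n))$ counters, even on streams of polynomial length (Theorem 7). For a constant factor, the median estimator needs $\Omega(n^2/\log^8n)$ counters, nearly as many as the full table (Proposition 4).
2. **Degree two suffices.** The variance of $\Upsilon$ is always $\mathcal O(\|\hat\Delta\|^4)$, so averaging gives a sketch whose number of counters does not depend on $n$. If $p>4A^3n^2$, the variance is $\mathcal O(\|\hat\Delta\|^4\log A/A)$ (Theorem 12).
3. **The logarithm is necessary.** For the same primes, some stream attains this variance once $n$ exceeds a constant multiple of $A$ (Theorem 13).

The table lists our notation.

| Notation | Meaning |
|---|---|
| $A,\ B,\ S=A^2B$ | Side of a counter matrix, number of matrices, number of counters |
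| $C(M),\ C_b(M)$ | Counter matrix of an $n\times n$ matrix $M$, in one run or in run $b$ |
| $\pi_j$ | Probability of bucket $j$; it is within $1/p$ of $1/A$ and at least $1/(2A)$ |
| centered | A vector with sum zero, or a matrix with all row and column sums zero |
| $e(t),\ \mathbf e_x$ | $\exp(2\pi it)$, and a standard basis vector |
| $\mathrm{sd}$ | Standard deviation |
| $\lesssim$ | Inequality up to an absolute constant factor |

## 2 Related Work

### 2.1 Four-wise Independence

Indyk and McGregor [11] estimate $\|\hat\Delta\|$ by applying the sketch of Alon, Matias and Szegedy (AMS) [2] to each coordinate. Braverman et al. [4] analyze this method for any number of coordinates. Both use 4-wise independent signs.

The one-dimensional counter matrix is the second moment estimator of Thorup and Zhang [17]. For $u\in\mathbb R^n$, put

$$K(x,y)=\frac{A\cdot\mathbb 1[h(x)=h(y)]-1}{A-1},\qquad Z(u)=u^\top Ku .$$

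The value $Z(u)$ is a function of the $A$ bucket sums of $u$. For $A=2$ it is the AMS estimator.

**Lemma 1 ([17]).** *If $h$ is uniform and 4-wise independent, then $\mathrm E[Z(u)]=\|u\|^2$ and $\mathrm{Var}[Z(u)]\le2\|u\|^4/(A-1)$.*

Ahle, Knudsen and Thorup [1] lower the hashing cost of CountSketch by taking both bucket and sign from one polynomial. That polynomial is still cubic.

### 2.2 Weaker Hash Functions

Three-wise independence is not enough in general. Random affine signs over $\mathbb F_2$ have it, yet they are orthogonal to a given Walsh function with probability $1-1/n$. Some particular 3-wise independent families do work. Simple tabulation satisfies fourth moment bounds [4, 14], using large tables, and Feigenbaum et al. [8] use a range-summable family for $\ell_1$ differences. We know of no earlier guarantee for $Z$ under quadratic hashing.

Thorup and Zhang [17] give experiments in which 2-independent hashing performs poorly. Linear hashing is provably suboptimal for minwise hashing [13] and for maximum load [3]. Our lower bound is of a different kind, since it allows arbitrary processing of the counters.

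### 2.3 Borrowed Ideas

Complex quadratic phases have good fourth moments because the parabola is a Sidon set; see for example [12]. Reducing a variance to a count of integer solutions follows the work on pair correlation in [15]. Counting collinear triples in a Cartesian product by incidence bounds goes back to Elekes and Ruzsa [7].

Hiding a signal in Gaussian noise is standard in sketching lower bounds. Gribelyuk et al. [9] transfer such bounds to integer inputs by adding rows to the sketch. Added rows could reveal our signal, so we give a separate argument in Lemma 6.

## 3 Preliminaries

The matrix $K$ is positive semidefinite. If $K,K'$ come from $h,h'$, then, because $\hat\Delta$ is centered,

$$\Upsilon=\frac{\|C(\hat\Delta)\|^2}{(1-1/A)^2}=\operatorname{tr}(\hat\Delta^\top K\hat\Delta K').$$

For any degree $k\ge1$ and $x\ne y$,

$$\kappa:=\mathrm E[K(x,y)]=\frac A{A-1}\sum_j\Big(\pi_j-\frac1A\Big)^2\le\frac A{2p^2}\le\frac16 .$$

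Thus $\mathrm E[Z(u)]=(1-\kappa)\|u\|^2$ for centered $u$, and $\mathrm E[\Upsilon]=(1-\kappa)^2\|\hat\Delta\|^2$. This known factor can be divided out.

**Lemma 2 (From Vectors to Matrices).** *If $\mathrm{Var}[Z(u)]\le\sigma^2\|u\|^4$ for all $u$, then $\mathrm{Var}[\Upsilon]\le(2\sigma^2+\sigma^4)\|\hat\Delta\|^4$.*

*Proof.* For positive semidefinite $M$, the spectral theorem and the triangle inequality give $\mathrm{sd}[\operatorname{tr}(KM)]\le\sigma\operatorname{tr}M$. Take $M=\hat\Delta K'\hat\Delta^\top$. Given $K'$, the estimate has mean $(1-\kappa)\operatorname{tr}M$ and variance at most $\sigma^2(\operatorname{tr}M)^2$. In turn, $\operatorname{tr}M=\operatorname{tr}(K'\hat\Delta^\top\hat\Delta)$ has mean at most $\|\hat\Delta\|^2$ and variance at most $\sigma^2\|\hat\Delta\|^4$. The law of total variance finishes the proof. ∎

We use four standard facts.

- **Erdős–Turán–Koksma inequality** [6]. The *discrepancy* of $m$ points $z_x\in(\mathbb R/\mathbb Z)^r$ is the supremum of $\big|\#\{x:z_x\in I\}-m\operatorname{vol}(I)\big|$ over products of arcs $I$. For $r\le2$ and any integer $H\geq1$, it is
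$$\lesssim\frac mH+\sum_{0<\|k\|_\infty\le H}\frac{|\sum_xe(k\cdot z_x)|}{\prod_i\max(1,|k_i|)}.$$
- **Normal approximation** (the Poisson limit of [5, Theorem 7.1]). A Poisson variable of mean $\nu$ is within total variation distance $\mathcal O(\nu^{-1/2})$ of $\mathcal N(\nu,\nu)$ rounded to the nearest integer.
- **Szemerédi–Trotter theorem** [16]. In the real plane, $m$ points and $l$ lines have $\mathcal O((ml)^{2/3}+m+l)$ incidences. For $k\ge2$, at most $\mathcal O(m^2/k^3+m/k)$ lines contain $k$ or more of the points.
- **Young's inequality.** On a discrete abelian group, $\|f_1*f_2\|_2\le\|f_1\|_{4/3}\|f_2\|_{4/3}$.

## 4 Linear Hashing

In this section all hash functions are independent and have degree one. Each may have its own prime.

Let $J_+$ and $J_-$ be the first and last $\lfloor n/2\rfloor$ keys, and put

$$f=\mathbb 1_{J_+}-\mathbb 1_{J_-},\qquad F=ff^\top.$$

The matrix $F$ describes two variables that tend to be small together or large together. **Linear hashing spreads intervals so evenly that it erases this dependence.**

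Multiplying by $A^{-1}$ modulo $p$ turns each bucket into a run of consecutive residues (compare [3]). So we may set $z_x=\alpha x+\beta$, with $\alpha,\beta$ independent and uniform in $\frac1p\mathbb Z/\mathbb Z$, and regard the buckets as half-open arcs of lengths $\pi_j$. We number them in cyclic order.

Let $D_h$ be the sum of the discrepancies of $(z_x)$ over $x\in[n]$, over $x\in J_+$ and over $x\in J_-$. For two hash functions $h,\tilde h$, let $D_{h,\tilde h}$ be the discrepancy of $(z_x,\tilde z_x)_{x\in[n]}$.

**Lemma 3 (Even Spread).** *We have $\mathrm E[D_h]\lesssim\log^2n$ and $\mathrm E[D_{h,\tilde h}]\lesssim\log^3n$.*

*Proof.* Apply Erdős–Turán–Koksma with $H=n<p$. Each exponential sum is a geometric series. It is at most $\min(n,1/(2t))$, where $t$ is the distance from its frequency to $\mathbb Z$. Conditioned on all but one slope that has a nonzero coefficient, this frequency is uniform on a coset of $\frac1p\mathbb Z/\mathbb Z$. Each sum therefore has expected modulus $\mathcal O(\log n)$. ∎

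**Proposition 4 (The Median Estimator).** *Let the stream contain each pair of $J_+^2\cup J_-^2$ once. For every $B$, with probability at least $0.9$, the median of the $B$ estimates is $\lesssim(A\log^4n/n)^2\|\hat\Delta\|^2$.*

*Proof.* Here $\hat\Delta$ is a positive multiple of $F$. Every bucket sum of $f$ has modulus at most $D_h$, so $\|C(F)\|\le AD_hD_{h'}$. Since $\|F\|\ge n-1$, Lemma 3 gives $\mathrm E[\sqrt\Upsilon]\lesssim(A\log^4n/n)\|\hat\Delta\|$. A median of nonnegative numbers is at most twice their mean. Now apply Markov's inequality. ∎

### 4.1 Analysis

To rule out every other estimator, we show that

- a small real matrix has the same counters as $F$ (Lemma 5),
- the errors made in rounding such a matrix can be repaired over the integers (Lemma 6), and
- sampling noise hides the result (Theorem 7).

Put $\theta=S\log^4n/n$, and assume that $\theta$ is below a sufficiently small absolute constant. Then $n$ is large and $S\le n$.

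Call the hash functions *balanced* if $D_h\le n/(4A)$ for all $2B$ of them. By Lemma 3, this fails with probability $\mathcal O(\theta)$. When it holds, every bucket contains at least $n/(4A)$ keys.

**Lemma 5 (A Small Real Preimage).** *With probability at least $0.98$, there is a centered real matrix $F_0$ with $\|F_0\|\lesssim\theta$ and $C_b(F_0)=C_b(F)$ for all $b$.*

*Proof.* Let $P_b$ and $P'_b$ project onto the centered vectors that are constant on the buckets of $h_b$ and $h'_b$, respectively. Let $\mathcal V_b$ be the range of $P_b\otimes P'_b$. Let $F_0$ be the orthogonal projection of $F$ onto $\sum_b\mathcal V_b$.

A counter of a centered matrix is its inner product with an element of some $\mathcal V_b$. Hence $F-F_0$ has all counters zero.

Suppose the hash functions are balanced. Then

$$\|P_bf\|\le 2AD_{h_b}/\sqrt n. \tag{1}$$

For $h=h_b$ and $\tilde h=h_{\tilde b}$ with $b\ne\tilde b$, let $n_j,\tilde n_l$ be the bucket sizes and $n_{jl}$ the sizes of their intersections. Take unit vectors in the ranges of $P_b$ and $P_{\tilde b}$, with bucket values $\phi_j$ and $\psi_l$. Since they are centered, their inner product is $\sum_{j,l}\phi_j\psi_l(n_{jl}-n_j\tilde n_l/n)$. Both $\sum_j|\phi_j|$ and $\sum_l|\psi_l|$ are at most $2A/\sqrt n$. Therefore

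$$\|P_bP_{\tilde b}\|_{\rm op}\le\frac{4A^2}n\big(D_{h,\tilde h}+D_h+D_{\tilde h}\big). \tag{2}$$

Consider

$$\Sigma_1=\sum_b\|P_bf\|\,\|P'_bf\|,\qquad \Sigma_2=\sum_{b\ne\tilde b}\|P_bP_{\tilde b}\|_{\rm op}\|P'_bP'_{\tilde b}\|_{\rm op}.$$

Row and column hash functions are independent. So the upper bounds that (1) and (2) give for these sums have expectations $\mathcal O(\theta)$ and $\mathcal O(\theta^2)$. With probability at least $0.98$, we have $\Sigma_1\lesssim\theta$ and $\Sigma_2\le1/2$.

Write $F_0=\sum_bM_b$ with $M_b\in\mathcal V_b$. The bound on $\Sigma_2$ gives $\sum_b\|M_b\|^2\le2\|F_0\|^2$. Hence

$$\|F_0\|^2=\sum_b\langle F,M_b\rangle\le\sqrt2\,\Sigma_1\|F_0\|. \qquad∎$$

An estimator sees exact integers and could exploit divisibility. The next lemma deals with this. We write $\|E\|_1$ for the sum of the absolute values of the entries of $E$.

**Lemma 6 (Short Integer Preimages).** *With probability at least $0.98$, the following holds for every $b$ and every centered integer $A\times A$ matrix $E$. There is an integer matrix $M$ with $C_b(M)=E$, with $C_{\tilde b}(M)=0$ for all $\tilde b\ne b$, and with $\|M\|\le4nA^2\|E\|_1$.*

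*Proof.* Fix $b$. Condition on the other runs and on the two slopes of run $b$. We only need to treat nonzero slopes, since balanced hash functions have them.

List the keys $x_1,\dots,x_n$ in the cyclic order of $\alpha x$, and put $\partial_k=\mathbf e_{x_k}-\mathbf e_{x_{k+1}}$, with indices modulo $n$. Call $k$ *cut* if the gap $(z_{x_k},z_{x_{k+1}}]$ contains the left endpoint of a bucket. If $k$ is not cut, all bucket sums of $\partial_k$ vanish. If no bucket is empty, exactly $A$ indices are cut, and their bucket sums are the vectors $\mathbf e_j-\mathbf e_{j+1}$.

The length $\gamma$ of the longest gap does not depend on $\beta$, and $\gamma\le D_{h_b}/n$. Over the choice of $\beta$, each index is cut with probability at most $A\gamma$. Define $\partial'_l$ and $\gamma'$ in the same way for columns. Let $J$ be the set of pairs $(k,l)$ in which both indices are cut.

Let $w\in\{0,1\}^{n\times n}$ be uniform, and put $M(w)=\sum_{k,l}w_{kl}\,\partial_k\partial_l'^\top$. Its entries lie in $[-2,2]$. Let $\mathcal C$ be the list of its counters in all runs other than $b$. The entropy of $\mathcal C$ is at most $S\log_2(4n^2+1)$.

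We use the usual argument for Shearer's inequality. Order the $n^2$ coordinates $\iota$ of $w$. They are independent, so for fixed $J$,

$$I(\mathcal C;w_J)\le\sum_{\iota\in J}I(\mathcal C;w_\iota\mid w_{<\iota}).$$

The summands do not depend on the offsets of run $b$, and over all $\iota$ they add up to the entropy of $\mathcal C$. Averaging over the offsets bounds the right side by $\mathcal O(A^2\gamma\gamma'S\log n)$. Averaging over the slopes gives $\mathcal O(A^2S\log^5n/n^2)$. By Markov's inequality and a union bound, with probability at least $0.98$ the hash functions are balanced and $I(\mathcal C;w_J)<1$ bit for every $b$.

On this event, no bit $w_\iota$ with $\iota\in J$ is a function of $\mathcal C$ and the other bits in $J$. So there are $w,\tilde w$ that have the same $\mathcal C$ and, within $J$, differ exactly at $\iota$. The matrix $M(w)-M(\tilde w)$ has norm at most $4n$ and has zero counters in the other runs. In run $b$ it gives

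$$\pm(\mathbf e_j-\mathbf e_{j+1})(\mathbf e_l-\mathbf e_{l+1})^\top ,$$

and every $(j,l)$ arises from some $\iota$. Finally, $E$ is a combination of these matrices with $j,l<A$. The coefficients are the two-dimensional prefix sums of $E$, which are integers of modulus at most $\|E\|_1$. ∎

**Theorem 7 (Degree One Fails).** *There is an absolute constant $\eta>0$ with the following property. Let $R\ge1$ and $RA^2B\le\eta n/\log^4n$. Build $B$ counter matrices from independent degree-one hash functions with primes larger than $n$. Then no estimator, given the counters and the hash functions, returns a value in $[\|\hat\Delta\|,R\|\hat\Delta\|]$ with probability at least $2/3$ on every stream of length at most $2n^{12}$.*

*Proof.* Put $\rho=\lceil30R\rceil\le n$ and $\mu=\rho n^5$. Draw a Poisson number of independent samples, with mean $n^{12}$, from one of two distributions:

$$\Pr[(x,y)]=\frac1{n^2}\qquad\text{or}\qquad\Pr[(x,y)]=\frac{1+\rho n^{-5}f_xf_y}{n^2}.$$

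The counts $T_{x,y}$ are independent Poisson variables with means $n^{10}+\mu'F_{x,y}$, where $\mu'=0$ or $\mu'=\mu$.

*The norms differ.* Let $\Xi=T-\mathrm E[T]$. Then $\mathrm E\|\Xi\|^2=n^{12}$, so $\|\Xi\|\le10n^6$ with probability at least $0.99$. On this event, $N=n^{12}+\mathcal O(n^7)$.

Let $\Xi^\circ$ be the projection of $\Xi$ onto the centered matrices. Let $v,v'$ be its vectors of row and column sums with their means removed; both have norm at most $\sqrt n\|\Xi\|$. Expanding the definition of $\hat\Delta$ gives

$$N\hat\Delta=\mu'F+\Xi^\circ-vv'^\top/N .$$

Thus $\|N\hat\Delta-\mu'F\|\le11n^6$. In the first case $n^6\|\hat\Delta\|\le12$. In the second, $n^6\|\hat\Delta\|\ge0.9\rho-12\ge15R$. A successful estimator would therefore identify each case with probability at least $0.66$.

*The counters are close in distribution.* Fix hash functions for which Lemmas 5 and 6 hold. Round the upper left $(n-1)\times(n-1)$ block of $\mu F_0$ to integers, and complete it to a centered integer matrix $G_0$. Then $\|G_0-\mu F_0\|_1\le2n^2$.

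Each matrix $E_b=C_b(\mu F-G_0)=C_b(\mu F_0-G_0)$ is integer and centered, with $\|E_b\|_1\le2n^2$. Add the preimages from Lemma 6 to $G_0$. This gives an integer matrix $G$ with

$$C_b(G)=C_b(\mu F)\ \text{ for all }b,\qquad\|G\|\le\mu\|F_0\|+10n^4 .$$

Let $T^*$ have independent $\mathcal N(n^{10},n^{10})$ entries, rounded to integers. Changing the variance of such a Gaussian by $\pm\mu$ moves it by $\mathcal O(n^{-4})$ in total variation. By normal approximation, the two laws of $T$ are within $\mathcal O(n^{-2})$ of those of $T^*$ and $T^*+\mu F$.

The matrix $T^*+\mu F$ has the same counters as $T^*+G$. Rounding commutes with integer shifts, so Pinsker's inequality gives

$$d_{\rm TV}(T^*,T^*+G)\le\frac{\|G\|}{2n^5}\lesssim\rho\theta+\frac1n\lesssim\eta+\frac1n .$$

For small $\eta$, the two laws of the counters are therefore within $0.05$. Including the exceptional hash functions, the two laws of the estimator's input are within $0.09$. Identifying each case with probability $0.66$ requires distance at least $0.32$, a contradiction. ∎

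**Remark.** The two input distributions do not depend on the primes. Choosing the primes at random above $n$ does not help.

**Corollary 8 (Second Moments).** *For some absolute $\eta>0$, let $R\geq1$ and $RAB\le\eta\sqrt n/\log^2n$. From the bucket sums of $B$ independent degree-one hash functions with primes larger than $n$, no estimator returns a value in $[\|u\|,R\|u\|]$ with probability at least $2/3$ for every $u\in\mathbb Z^n\cap[-n^7,n^7]^n$.*

*Proof.* Omit the column factor in the proofs above, and put $\theta=AB\log^2n/\sqrt n$. By (1) and (2), the bounds on $\Sigma_1$ and $\Sigma_2$ again have expectations $\mathcal O(\theta)$ and $\mathcal O(\theta^2)$. In Lemma 6, use $M(w)=\sum_kw_k\partial_k$. The expected information, summed over $b$, is $\mathcal O(A^2B^2\log^3n/n)=\mathcal O(\theta^2)$.

With $\rho,\mu$ as before, and with probability at least $0.96$, we obtain an integer vector $G$ that has the bucket sums of $\mu f$ and satisfies $\|G\|\lesssim\mu\theta+n^4$.

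Let $u$ have independent rounded $\mathcal N(0,n^{10})$ entries. As above, the estimator's inputs for $u$ and $u+\mu f$ are within distance $0.09$. With probability at least $0.99$, we have $\|u\|\le11n^{5.5}$. Then $\|u+\mu f\|\ge15Rn^{5.5}$, and both vectors lie in the stated range. ∎

## 5 Quadratic Hashing

Now let $h$ have degree two. Any three hash values are independent, but four satisfy one linear relation before reduction modulo $A$. **No set of keys can contain many quadruples for which this relation matters.**

Represent $d\in\mathbb Z_{Ap}$ by an integer in $(-Ap/2,Ap/2]$, and put

$$c_d=\frac1p\sum_{y=0}^{p-1}e\Big(\frac{dy}{Ap}\Big),\qquad |c_d|\le\omega(d):=\min(1,A/|d|).$$

Expand $y\mapsto e(jy/A)$, for $0\le y<p$, in the characters $e(ty/p)$. The coefficient of $e(ty/p)$ is $c_{jp-At}$. Let $q=-A^{-1}g$, which is again a uniform polynomial of degree at most two. Since $K(x,y)$ is the average of $e(j(h(x)-h(y))/A)$ over $0<j<A$,

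$$K(x,y)=\frac1{A-1}\sum_{A\nmid d_1,\ A\mid d_1+d_2}c_{d_1}c_{d_2}\,e\Big(\frac{d_1q(x)+d_2q(y)}p\Big). \tag{3}$$

### 5.1 Analysis

We show that

- the variance is bounded by a weighted count of quadruples (Lemma 9),
- the weight is spread thinly over the ratios that three keys can form (Lemma 10), and
- few ratios can be popular (Lemma 11).

Let $\mathcal D$ consist of those $d\in\mathbb Z_{Ap}^4$ for which no $d_i$ is divisible by $A$ or by $p$, while $A\mid d_1+d_2$ and $Ap\mid\sum_id_i$. Let $\mathcal D^*\subseteq\mathcal D$ be the part with $\max_i|d_i|\le A^3$. Give $d$ the weight

$$W(d)=(A-1)^{-2}\prod_i\omega(d_i).$$

Write $x\sim d$ if $x_1,\dots,x_4$ are distinct keys and $\sum_id_ix_i\equiv\sum_id_ix_i^2\equiv0\pmod p$.

Fix $u\in\mathbb R^n$ and rank the keys by decreasing $|u_x|$, breaking ties arbitrarily. A *pair* will mean $(x,y)$ with $\operatorname{rank}(x)<\operatorname{rank}(y)$. For a set $\mathcal E$ of pairs, define

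$$Z_{\mathcal E}=\sum_{(x,y)\in\mathcal E}u_xu_yK(x,y),\qquad m(\mathcal E)=\sum_{(x,y)\in\mathcal E}u_x^2u_y^2,\qquad\Lambda_d(\mathcal E)=\sum_{\substack{x\sim d\\(x_1,x_2),(x_3,x_4)\in\mathcal E}}\prod_i|u_{x_i}| .$$

If $\mathcal E$ contains all pairs, then $Z(u)=\|u\|^2+2Z_{\mathcal E}$.

**Lemma 9 (Reduction to Counting).**

*(a) For $d\in\mathcal D$, any two coordinates of $x\sim d$ leave at most two choices for the other two. Consequently, $\Lambda_d(\mathcal E)\le2m(\mathcal E)$.*

*(b) $\sum_{d\in\mathcal D}W(d)\lesssim1$ and $\sum_{d\in\mathcal D\setminus\mathcal D^*}W(d)\lesssim1/A$.*

*(c) $\mathrm{Var}[Z_{\mathcal E}]\lesssim m(\mathcal E)/A+\sum_{d\in\mathcal D^*}W(d)\Lambda_d(\mathcal E)$.*

*Proof.* (a) Work in $\mathbb F_p$. We use only that all $d_i$ are nonzero, so we may suppose $x_1,x_2$ are fixed. They determine $s_1=d_3x_3+d_4x_4$ and $s_2=d_3x_3^2+d_4x_4^2$.

If $d_3+d_4\ne0$, the identity $(d_3+d_4)s_2-s_1^2=d_3d_4(x_3-x_4)^2$ determines $x_3-x_4$ up to sign, and $s_1$ then determines both keys. If $d_3+d_4=0$, then $x_3-x_4=s_1/d_3\ne0$ and $x_3+x_4=s_2/s_1$.

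The bound on $\Lambda_d$ follows from $2\prod_i|u_{x_i}|\le u_{x_1}^2u_{x_2}^2+u_{x_3}^2u_{x_4}^2$.

(b) There are at most $(A-1)^2$ choices of residues of $d$ modulo $A$. Fix one. On $\mathbb Z_{Ap}$, Young and Cauchy–Schwarz give

$$\sum_{d_1+\dots+d_4=0}\ \prod_if_i(d_i)\le\prod_i\|f_i\|_{4/3}.$$

On one residue class modulo $A$, we have $\|\omega\|_{4/3}\lesssim1$. On the part of the class with $|d|>A^3/3$, we have $\|\omega\|_{4/3}\lesssim A^{-1/2}$. If one $|d_i|$ exceeds $A^3$, then another exceeds $A^3/3$. Both bounds follow.

(c) Expand the variance into covariances. Since $\mathrm{Var}[K(x,y)]\le8/A$, equal pairs contribute at most $8m(\mathcal E)/A$.

Suppose two pairs share exactly one key $x$. Given $h(x)$, their values of $K$ are independent, and each has mean $(A\pi_{h(x)}-1)/(A-1)$. Their covariance is therefore between $0$ and $4/p^2$. Each pair meets at most $2n$ others, so these terms contribute at most $8n\,m(\mathcal E)/p^2\le8m(\mathcal E)/A$.

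For four distinct keys, multiply two copies of (3). A term survives the expectation exactly when $\sum_id_ix_i^k\equiv0\pmod p$ for $k=0,1,2$. By the Vandermonde determinant, either all the $d_i$ vanish modulo $p$ or none does. The terms of the first kind add up to $\kappa^2$. Hence

$$|\mathrm{Cov}[K(x_1,x_2),K(x_3,x_4)]|\le\sum_{d\in\mathcal D:\ x\sim d}W(d).$$

By (a) and (b), the vectors outside $\mathcal D^*$ contribute $\mathcal O(m(\mathcal E)/A)$. ∎

Suppose now that $p>4A^3n^2$. For $d\in\mathcal D^*$ and $x\sim d$, the three congruences are then equalities of integers. These are invariant under real affine maps of the keys. Send $x_1$ to $0$ and $x_3$ to $1$, and eliminate $x_4$. The ratio $\lambda=(x_2-x_1)/(x_3-x_1)$ then satisfies

$$(d_2\lambda+d_3)^2+d_4(d_2\lambda^2+d_3)=0. \tag{4}$$

For $\lambda\in\mathbb Q\setminus\{0,1\}$, let $w(\lambda)$ be the total weight of those $d\in\mathcal D^*$ that satisfy (4).

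**Lemma 10 (Weights of Ratios).** *If $p>4A^3n^2$, then $w$ is supported on $A^{\mathcal O(1)}$ ratios, and $\sum_\lambda w(\lambda)^2\lesssim\log A/A^2$.*

The proof is a divisor count and appears in the appendix.

**Lemma 11 (Popular Ratios).** *Let $U,V\subset\mathbb R$ satisfy $|U|\le s$ and $|V|\le t$, where $s\le t$. Let $r(\lambda)$ count the ordered choices of distinct $x,x'\in U$ with $x+\lambda(x'-x)\in V$. For any set of $L\ge1$ ratios,*

$$\sum_\lambda r(\lambda)^2\lesssim s^{8/3}t^{4/3}\log(2L).$$

*Proof.* The sum is at most the number of triples $(\lambda,P,P')$ with distinct $P,P'\in U\times U$ and $P+\lambda(P'-P)\in V\times V$. A line through $a$ points of $U\times U$ and $a'$ points of $V\times V$ contributes at most $a^2\min(a',L)$.

Let $l_i$ count the lines with $2^i\le a<2^{i+1}$. Only $2\le2^i\le s$ matters, so Szemerédi–Trotter gives $l_i\lesssim s^42^{-3i}$.

These lines have $\mathcal O(t^{4/3}l_i^{2/3})$ incidences with $V\times V$. If $l_i\ge t$, this follows from Szemerédi–Trotter and $l_i\le t^4$. If $l_i<t$, it follows from the trivial bound $tl_i$.

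Thus class $i$ contributes $\lesssim\min(s^{8/3}t^{4/3},\,Ls^42^{-i})$. Use the first bound when $2^i\le L$, and the second otherwise. ∎

**Theorem 12 (Degree Two Suffices).** *With degree-two hashing and any prime $p>\max(n,A)$, every vector and every stream satisfy*

$$\mathrm{Var}[Z(u)]\lesssim\|u\|^4,\qquad\mathrm{Var}[\Upsilon]\lesssim\|\hat\Delta\|^4 .$$

*If $p>4A^3n^2$, then*

$$\mathrm{Var}[Z(u)]\lesssim\frac{\log A}A\|u\|^4,\qquad\mathrm{Var}[\Upsilon]\lesssim\frac{\log A}A\|\hat\Delta\|^4 .$$

*Proof.* By Lemma 2, it is enough to treat $Z$. The first bound is immediate from Lemma 9. For the second, let $U,V$ be sets of keys as in Lemma 11. The values $d,x_1,x_2,x_3$ determine $x_4$. So Cauchy–Schwarz and Lemmas 10 and 11 give

$$\sum_{d\in\mathcal D^*}W(d)\,\#\{x\sim d:\ x_1,x_3\in U,\ x_2\in V\}\le\sum_\lambda w(\lambda)r(\lambda)\lesssim\frac{\log A}A\,s^{4/3}t^{2/3}. \tag{5}$$

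It remains to pass from sets to arbitrary $u$ without losing another logarithm. Let $u^*_1\ge u^*_2\ge\cdots$ be the sorted values $|u_x|$, padded with zeros.

For an integer base $Q\ge2$ and $i\ge0$, let $U_i$ contain the keys with rank in $[Q^i,Q^{i+1})$, and put $a_i=Q^{i/2}u^*_{Q^i}$. The interval $(Q^{i-1},Q^i]$ contains at least $Q^i/2$ ranks, so $\sum_ia_i^2\le2\|u\|^2$. A pair in $U_i\times U_{i+k}$ is said to have *$Q$-gap* $k$.

For $\mathcal E\subseteq U_i\times U_{i+k}$, apply Lemma 9(c), and then (5) with $s=Q^{i+1}$ and $t=Q^{i+k+1}$:

$$\mathrm{sd}[Z_{\mathcal E}]\lesssim A^{-1/2}\Big(\|u_{U_i}\|\,\|u_{U_{i+k}}\|+\sqrt{\log A}\;Q^{1-k/6}a_ia_{i+k}\Big).$$

Sum over $i$ and apply Cauchy–Schwarz. Any set $\mathcal E$ of pairs with $Q$-gap $k$ then satisfies

$$\mathrm{sd}[Z_{\mathcal E}]\lesssim A^{-1/2}\|u\|^2\Big(1+\sqrt{\log A}\;Q^{1-k/6}\Big). \tag{6}$$

Let $\ell=\lceil\sqrt{\log_2A}\rceil$, and split the pairs according to their $2^\ell$-gap $k$.

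1. **If $k\le6$**, the $2$-gap is less than $7\ell$. Sum (6) with $Q=2$ over these gaps.
2. **If $7\le k\le\ell$**, sum (6) with $Q=2^\ell$. Here $Q^{1-k/6}\le2^{1-k/6}$.
3. **If $k>\max(6,\ell)$**, the two ranks differ by a factor of at least $2^{\ell^2}\ge A$. Let $\mathcal E$ contain all such pairs. Fixing $x_1,x_3$ in Lemma 9(a) gives
$$\Lambda_d(\mathcal E)\le2\Big(\sum_ju^*_ju^*_{Aj}\Big)^2\le\frac{2\|u\|^4}A .$$
By Lemma 9(b) and (c), $\mathrm{Var}[Z_{\mathcal E}]\lesssim\|u\|^4/A$.

Each of the three groups has standard deviation $\lesssim A^{-1/2}\|u\|^2(\ell+\sqrt{\log A})$. This proves the theorem. ∎

**Theorem 13 (The Logarithm Is Necessary).** *There is an absolute constant $C_0$ such that, for degree-two hashing with $n\ge C_0A$ and $p>4A^3n^2$, some nonzero $u$ and some stream with $\hat\Delta\ne0$ satisfy*

$$\mathrm{Var}[Z(u)]\gtrsim\frac{\log A}A\|u\|^4,\qquad\mathrm{Var}[\Upsilon]\gtrsim\frac{\log A}A\|\hat\Delta\|^4 .$$

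*Proof.* Let $m=4A$ and $v=\mathbb 1_{[m]}$, and write $q(x)=\alpha x^2+\beta x+\gamma$. Averaging (3) over $\gamma$ keeps only the terms with $d_2=-d_1$, so

$$\mathrm E[Z(v)\mid\alpha,\beta]=\frac1{A-1}\sum_{A\nmid d}|c_d|^2\sum_{x,y\in[m]}e\Big(\frac{d(x-y)(\alpha(x+y)+\beta)}p\Big).$$

All coefficients are nonnegative, and $|c_d|\ge2/\pi$ for $1\le d\le A/2$. By Parseval's identity, $\mathrm{Var}[Z(v)]$ is at least a constant times $A^{-2}$ times the number of solutions of

$$x+y=x'+y',\qquad d(x-y)=d'(x'-y')\ne0,$$

with keys in $[m]$ and $1\le d,d'\le A/2$.

Fix coprime positive integers $a,a'$ with $\max(a,a')=H\le A/2$. There are $\gtrsim A/H$ choices of $(d,d')$ with $d/d'=a/a'$. Each gives $\gtrsim m^2/H$ solutions, namely $x,y=z\pm a'j$ and $x',y'=z\pm aj$, where $m/4<z\le3m/4$ and $1\le j\le m/(4H)$. With $\varphi$ denoting Euler's function,

$$\mathrm{Var}[Z(v)]\gtrsim\frac{m^2}A\sum_{H\le A/2}\frac{\varphi(H)}{H^2}\gtrsim\frac{m^2\log A}A .$$

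Center the vector by setting $u=v-(m/n)\mathbb 1$. We have $Z(u)-Z(v)=(u-v)^\top K(u+v)$. Polarizing Theorem 12 shows that this difference has standard deviation $\lesssim m\sqrt{m/n}\sqrt{\log A/A}$. For large $C_0$, the lower bound therefore passes to $u$, and $\|u\|^2\le m$.

Finally, $T=n^2(\mathbb 1\mathbb 1^\top+uu^\top)$ is a nonnegative integer table with $\hat\Delta=uu^\top/n^2$. For this table, $n^4\Upsilon$ is the product of two independent copies of $Z(u)$. Its variance is at least $(1-\kappa)^2\|u\|^4\,\mathrm{Var}[Z(u)]$. ∎

**Remark.** For degree three or more, disjoint pairs are uncorrelated, and the proof of Lemma 9(c) gives relative variance $\mathcal O(1/A)$. The rate $\mathcal O(1/A^2)$, suggested by the experiments in [10], fails in the worst case for every degree $k\ge1$. On the stream $(1,1),(2,2)$, a row collision has probability at least $1/A$ and makes $\Upsilon=0$.

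### 5.2 Implementation

The repair is to add one coefficient to each hash function:

$$h(x)=((a_2x^2+a_1x+a_0)\bmod p)\bmod A .$$

**Corollary 14.** *Let $0<\epsilon,\delta\le1/2$. With degree-two hashing, each of the following estimates $\|\hat\Delta\|^2$ within $1\pm\epsilon$ with probability at least $1-\delta$.*

1. *For any prime $p>n$: a median of means over $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ matrices with $A=2$.*
2. *For a suitable $A=\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ and any prime $p>4A^3n^2$: the median over $\mathcal O(\log\delta^{-1})$ matrices.*

*Proof.* The estimate $\Upsilon/(1-\kappa)^2$ is unbiased. By Theorem 12 and Chebyshev's inequality, a mean of $\mathcal O(\epsilon^{-2})$ copies in the first case, or one copy in the second, fails with probability at most $1/4$. A Chernoff bound then applies to the median. ∎

The first option uses six coefficients per matrix instead of eight, over the same field as cubic hashing. We have not optimized the constant in the number of matrices. The second option keeps the update time of [10] at $\mathcal O(\log\delta^{-1})$ increments, but needs a larger prime.

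## 6 Conclusion

For polynomial hashing modulo a prime $p>n$, two is the least degree at which the number of counters can be independent of $n$.

1. **Degree one** needs $\Omega(n/\log^4n)$ counters for a constant-factor approximation, whatever the estimator.
2. **Degree two** needs only $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ counters. For $p>4A^3n^2$ and $n\ge C_0A$, its worst-case variance per matrix exceeds that of degree three by a factor $\Theta(\log A)$.

Two questions remain open. The first is where the best estimator for degree one lies between $n/\log^4n$ and $n^2$ counters. The second is whether the bound $\mathcal O(\log A/A)$ for $\Upsilon$ also holds when $p$ is close to $n$.

## Appendix

Here we prove Lemma 10. Every $d\in\mathcal D^*$ has nonzero entries, and $\sum_id_i=0$ over the integers. Equation (4) reads

$$d_2(d_2+d_4)\lambda^2+2d_2d_3\lambda+d_3(d_3+d_4)=0 .$$

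The middle coefficient is nonzero, so each $d$ gives at most two ratios. This proves the support bound. A nonzero rational root has numerator and denominator of modulus at most $2A^6$. The discriminant is $4d_1d_2d_3d_4$, so a rational root exists only if $d_1d_2d_3d_4$ is a perfect square.

Write $d_1+d_2=kA$, and split $w=w_0+w_1$ according to whether $k=0$.

**Case 1: $k=0$.** Here $d_1=-d_2$ and $d_4=-d_3$, and (4) becomes $d_2/d_3=1-2/\lambda$. Let $H$ be the height of this fraction, meaning the larger modulus of its reduced numerator and denominator. Then

$$w_0(\lambda)\lesssim A^{-2}\sum_{j\ge1}\omega(jH)^2\lesssim A^{-2}\min\Big(\frac AH,\frac{A^2}{H^2}\Big).$$

There are $\mathcal O(H)$ fractions of height $H$. Therefore

$$\sum_\lambda w_0(\lambda)^2\lesssim\frac1{A^2}\sum_{H\le A}\frac1H+\sum_{H>A}\frac1{H^3}\lesssim\frac{\log A}{A^2}.$$

**Case 2: $k\ne0$.** Substituting $d_4=-kA-d_3$ in (4) gives

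$$d_3\big(\lambda(2-\lambda)d_2-kA\big)=\lambda^2d_2(kA-d_2). \tag{7}$$

The right side is $\lambda^2d_1d_2\ne0$, so $\lambda,k,d_2$ determine $d$. Each of the pairs $(d_1,d_2)$ and $(d_3,d_4)$ has an entry of modulus at least $|k|A/2$. Hence

$$\omega(d_1)\omega(d_2)\le2/|k|,\qquad\omega(d_3)\omega(d_4)\le2/|k|. \tag{8}$$

We need three estimates. In the last two, we use that a nonzero integer of size $A^{\mathcal O(1)}$ has $\mathcal O(A^{0.1})$ divisors.

*The ratio $\lambda=2$.* By (8),

$$w_1(2)\lesssim A^{-2}\sum_{k\ne0}\frac1{|k|}\sum_{d_1+d_2=kA}\omega(d_1)\omega(d_2).$$

For each residue of $d_1$ modulo $A$, the double sum is $\mathcal O(1)$, by Cauchy–Schwarz in $k$ and Young's inequality. Thus $w_1(2)\lesssim1/A$.

*Any other single ratio.* Write $\lambda=a/b\ne2$ in lowest terms. Put $\tau=a(2b-a)\ne0$ and $\xi=\tau d_2-b^2kA$. By (7), $\xi$ is nonzero and divides $a^2d_2(kA-d_2)$. Multiply by $\tau^2$, and use $\tau d_2\equiv b^2kA\pmod\xi$ and $\tau-b^2=-(a-b)^2$. This gives

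$$\xi\ \big|\ \big(ab(a-b)kA\big)^2 .$$

The right side is nonzero and has size $A^{\mathcal O(1)}$. Since $\xi$ determines $d_2$, there are $\mathcal O(A^{0.1})$ vectors $d$ for each $k$. By (8), each has weight $\mathcal O(A^{-2}k^{-2})$. Thus $w_1(\lambda)\lesssim A^{-1.9}$.

*The total weight.* Fix $d_1,d_2$, and suppose $d_1d_2d_3d_4$ is a square. Write $d_3=\zeta z^2$, with $\zeta$ squarefree and $z\ge1$. Every prime dividing $\zeta$ divides $d_1d_2d_4$. If it divides $d_4$, it also divides $d_3+d_4=-kA$. So $\zeta$ divides $d_1d_2kA$, which leaves $\mathcal O(A^{0.1})$ choices.

For each choice, $\sum_z\omega(\zeta z^2)\lesssim\sqrt A$. The sum of $\omega(d_1)\omega(d_2)$ over $|d_1|,|d_2|\le A^3$ with $A\mid d_1+d_2$ is $\mathcal O(A\log^2A)$. Since each $d$ gives at most two ratios,

$$\sum_\lambda w_1(\lambda)\lesssim A^{-2}\cdot A\log^2A\cdot A^{0.6}=A^{-0.4}\log^2A .$$

Combining the three estimates gives

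$$\sum_\lambda w_1(\lambda)^2\lesssim A^{-2}+A^{-1.9}\cdot A^{-0.4}\log^2A\lesssim A^{-2}.$$

Together with Case 1, this proves the lemma. ∎
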